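\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Packing Proof of the Error Bound for\\
Wasserstein-Dirichlet Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein-Dirichlet resampling replaces $n$ weighted particles by $m$ random
convex combinations of them, guided by an optimal transport plan. Li, Meng and
Liu (2026) bounded its mean squared error in terms of the intrinsic dimension
$s$. The hard step is to divide the mass into $m$ equal and well-localized
portions. Existing arguments do this with dyadic partitions, a space-filling
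curve, or a sequence of grids. We give a short, self-contained proof that uses
none of these. We repeatedly select the lowest remaining particle and remove the
mass $1/m$ nearest to it. Pyramids placed on the selected particles, with sizes
proportional to the radii of the portions, are disjoint by one triangle
inequality, and a comparison of volumes gives the rate. The proof has an explicit
constant and covers every $s\ge2$, the full range in which the bound is true. The
original argument requires $s\ge3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A resampling step in sequential Monte Carlo takes particles
$X_1,\dots,X_n\in\RR^d$ with positive weights $W_1,\dots,W_n$ summing to one. It
returns unweighted particles $Z_1,\dots,Z_m$ for which
\[
  \nu_m:=\frac1m\sum_{j=1}^m\delta_{Z_j}
  \;\approx\;
  \mu_n:=\sum_{i=1}^nW_i\delta_{X_i}.
\]
Its accuracy is commonly measured by the mean squared error (MSE) of
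$\nu_m(\varphi)$ as an estimate of $\mu_n(\varphi)$, for a Lipschitz function
$\varphi$. This article concerns the MSE of Wasserstein-Dirichlet resampling
(WDR), introduced by \citet{li2026}.

\subsection{Background and problem formulation}

WDR divides $\mu_n$ into $m$ portions of equal mass so as to minimize their
average variance. It then draws one Dirichlet-weighted average from each portion.
The main theorem of \citet[Theorem~1]{li2026} bounds the resulting MSE, for
particles in an $s$-dimensional box, by a constant times a convex combination of
$m^{-2/s}$ and $m^{-1-2/s}$.

A bias-variance calculation reduces this theorem to a geometric statement: some
division into $m$ equal masses has average variance of order $m^{-2/s}$. A single
grid does not provide one, because its cells have unequal masses and the surplus
of a cell may have to travel far. Most of the original proof is spent on this
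point, and our aim is to settle it directly.

\subsection{Related work}

We know of three types of proof for the geometric statement: dyadic,
curve-based, and greedy.

Dyadic proofs, as in \citet[Lemma~1]{li2026} and \citet{seeger2025}, start from
nested partitions of the box. They round the cell masses to multiples of $1/m$
consistently across all levels, apply a multiscale transport inequality
\citep[see][]{chewi2025}, and sum over the levels. The rounding and the transport
inequality each need a lemma of their own. The sum has the required order only
for $s\ge3$.

Curve-based proofs sort the particles along the Hilbert curve and cut the sorted
mass into equal parts \citep{gerber2019}. In this way
\citet[Theorems~3 and~4]{li2022} obtain the right variance and Wasserstein rates
for all $s\ge2$. The deduction is brief, but it rests on the existence of a
$1/s$-H\"older surjection $[0,1]\to[0,1]^s$. A self-contained version has to
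construct that curve recursively and prove its regularity.

The greedy proof of \citet{chevallier2018} is the most elementary of the three
and the closest to ours; see also \citet{merigot2016} for bounds of this kind.
When mass $k/m$ remains, it lays a grid of $\lfloor k^{1/s}\rfloor^s$ cells,
finds a cell of mass at least $1/m$ by the pigeonhole principle, and removes a
portion from that cell. It then estimates the integer parts and compares
$\sum_{k\le m}k^{-2/s}$ with an integral. This gives the required order for
$s\ge3$ and loses a logarithm at $s=2$.

\subsection{Contributions}

Our main observation is that no grid or scale has to be chosen if the portions
are removed in a suitable order. As in \citet{chevallier2018}, we remove one
portion at a time. We center it at the lowest remaining particle and let it be as
wide as it needs to be. The radii $r_j$ then satisfy $\sum_jr_j^s\le4^s$ in the
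unit cube, because the numbers $r_j^s/(2s)$ are the volumes of disjoint pyramids.
The disjointness takes one line, inequality~\eqref{eq:disjoint}. This volume
comparison replaces the grids, the integer parts and the series of the greedy
proof. It also covers $s=2$, which among the proofs above only the Hilbert curve
reaches.

For the probabilistic part, we keep the bias-variance decomposition and the two
second-moment identities of \citet{li2026}. We shorten their treatment of the
bias to an application of Jensen's inequality, so that transport duality, the
auxiliary coupling and the covariance matrices are not needed.

The ingredients have precedents. Grouping an extreme point with its nearest
neighbors is a standard heuristic in microaggregation \citep{domingo2002}, and
\citet{chen2022} form groups of fixed radius along a sorted coordinate. Packing
arguments are classical for the edge lengths of spanning trees and matchings
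\citep{gilbert1968,avis1981}. We have not seen the pyramid argument for
equal-mass portions elsewhere.

Section~\ref{sec:prelim} defines WDR, Section~\ref{sec:method} describes the
construction, Section~\ref{sec:theory} states the results, and
Section~\ref{sec:conclude} concludes. Complete proofs are in
Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the
maximum norm. The weighted particles are fixed throughout, so every expectation
is conditional on $\mu_n$.

\subsection{Transport plans}

A \emph{plan} is a matrix $\Pi\in\RR_+^{n\times m}$ with row sums $W_i$ and
column sums $1/m$. Its $j$th column defines a probability vector, a mean and a
variance:
\[
  p_i^{(j)}=m\Pi_{ij},\qquad
  Y_j=\sum_ip_i^{(j)}X_i,\qquad
  \sigma_j^2=\sum_ip_i^{(j)}\|X_i-Y_j\|^2 .
\]
Put $A(\Pi)=m^{-1}\sum_j\sigma_j^2$. For any probability vector $v$ with mean
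$z=\sum_iv_iX_i$, and any $y\in\RR^d$, expanding the square gives
\begin{equation}\label{eq:axis}
  \sum_iv_i\|X_i-z\|^2=\sum_iv_i\|X_i-y\|^2-\|z-y\|^2 .
\end{equation}
Thus $A(\Pi)$ is the least quadratic transport cost of $\Pi$ over all positions
of its $m$ target points. The optimal plans $\Pi^\star$ of the free-support
problem in \citet{li2026} are therefore exactly the minimizers of $A$. They exist
by compactness.

\subsection{Wasserstein-Dirichlet resampling}

Given a plan and $\tau\ge0$, draw
$V^{(j)}\sim\mathrm{Dirichlet}(\tau p^{(j)})$ independently for $j=1,\dots,m$,
and set $Z_j=\sum_iV_i^{(j)}X_i$. Here $V_i^{(j)}=0$ whenever $p_i^{(j)}=0$. For
$\tau=0$, the vector $V^{(j)}$ is the $i$th standard basis vector with
probability $p_i^{(j)}$. Dropping the superscript, the standard Dirichlet moments
are
\begin{equation}\label{eq:moments}
  \EE V_i=p_i,\qquad
  \EE V_iV_k=\frac{\tau p_ip_k+p_i\mathbf 1\{i=k\}}{\tau+1},
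\end{equation}
and they hold for $\tau=0$ too. The WDR output $\nu_m^{\mathrm{WDR}}$ is the
measure $m^{-1}\sum_j\delta_{Z_j}$ obtained from an optimal plan $\Pi^\star$.

\section{Method}\label{sec:method}

We adopt the intrinsic dimension condition of \citet{li2026}. Up to a rigid
motion,
\begin{equation}\label{eq:box}
  X_1,\dots,X_n\in[0,\ell_1]\times\dots\times[0,\ell_s]\times\{0\}^{d-s},
  \qquad D:=(\ell_1^2+\dots+\ell_s^2)^{1/2},
\end{equation}
with $\ell_1,\dots,\ell_s>0$. Dividing the first $s$ coordinates by these side
lengths sends $X_i$ to a point $x_i\in[0,1]^s$, and
\begin{equation}\label{eq:scale}
  \|X_i-X_k\|\le D\,\|x_i-x_k\|_\infty .
\end{equation}
Call the first coordinate $h(x)$ of $x\in\RR^s$ its \emph{height}.
Algorithm~\ref{alg:sweep} builds the plan that we compare with $\Pi^\star$. All
ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Upward sweep}\label{alg:sweep}
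\begin{algorithmic}[1]
  \State \textbf{Input:} points $x_i\in[0,1]^s$ carrying masses $W_i$, and an
         integer $m\ge1$
  \For{$j=1,\dots,m$}
    \State Let $y_j$ be a lowest point among those that still carry mass
    \State Remove mass $1/m$, draining points in order of increasing
           $\|x_i-y_j\|_\infty$
    \State Let $\Pi_{ij}$ be the mass just removed from $x_i$
    \State Set $r_j=\max\{\|x_i-y_j\|_\infty:\Pi_{ij}>0\}$
  \EndFor
  \State \textbf{Output:} matrix $\Pi$, centers $y_j$, and radii $r_j\in[0,1]$
\end{algorithmic}
\end{algorithm}

Within a round, each point is emptied before the next is touched, so only the
last one used may keep some mass. Round $j$ starts with total mass $(m-j+1)/m$
and can therefore be completed. No mass is left at the end, so $\Pi$ is a plan.

\section{Theoretical results}\label{sec:theory}

We bound the radii of the sweep first, and then state the error bound that
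follows.

\begin{lemma}\label{lem:pack}
For all integers $s,m\ge1$, the radii in Algorithm~\ref{alg:sweep} satisfy
\[
  \sum_{j=1}^mr_j^s\le4^s .
\]
\end{lemma}

A single portion may be as wide as the cube. The lemma controls the radii on
average, which is all that the MSE requires.

\begin{theorem}\label{thm:mse}
Assume~\eqref{eq:box} with $s\ge2$. Let $\varphi$ be $L$-Lipschitz on a convex
set containing the particles. Then, for all $m\ge1$ and $\tau\ge0$,
\begin{equation}\label{eq:mse}
  \EE\Bigl[\bigl(\nu_m^{\mathrm{WDR}}(\varphi)-\mu_n(\varphi)\bigr)^2
  \Bigm|\mu_n\Bigr]
  \le16L^2D^2
  \left[\frac{\tau}{\tau+1}\,m^{-2/s}+\frac1{\tau+1}\,m^{-1-2/s}\right].
\end{equation}
\end{theorem}

This is Theorem~1 of \citet{li2026} with $C_s=4D$. In particular,
$C_s=4\sqrt s$ serves whenever the sides of the box are at most one. Their proof
also produces a factor $D$, through their Lemma~1, and absorbs it into $C_s$.
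That lemma requires the Wasserstein order, here two, to be smaller than $s$, so
their proof applies to $s\ge3$.

\begin{remark}
Neither the restriction $s\ge2$ nor the factor $D^2$ can be dropped. Take two
particles at distance $\ell$ with $W_2=1/(2m)$, and let $\tau=0$ and
$\varphi(x)=\|x-X_1\|$. In any plan the numbers $\theta_j=p_2^{(j)}$ sum to
$1/2$, so the MSE equals
\[
  \frac{\ell^2}{m^2}\sum_j\theta_j(1-\theta_j)\ge\frac{\ell^2}{4m^2}.
\]
This rules out the rate $m^{-3}$ that~\eqref{eq:mse} would give for $s=1$. Also,
the two particles lie in an $s$-dimensional box for every $s\le d$, while $\ell$
can be of order $\sqrt d$ inside $[0,1]^d$. Hence the constant must depend on the
size of the box.
\end{remark}

\section{Concluding remarks}\label{sec:conclude}

We have derived the error bound for WDR from one packing inequality and the first
two Dirichlet moments. The rates are the known ones, and we have not tried to
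optimize the constant.

Optimality enters the proof only through $A(\Pi^\star)\le A(\Pi)$, where $\Pi$ is
the sweep plan. The bound~\eqref{eq:mse} thus holds for $\Pi$ itself and for any
plan obtained from it by steps that do not increase $A$. One can secure it
without solving the nonconvex free-support problem globally.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical details}\label{sec:proof}

\subsection{Proof of Lemma~\ref{lem:pack}}

\begin{proof}
Let $j<k$. The point $y_k$ still carries mass after round $j$. That round chose a
lowest available center and emptied every point at distance less than $r_j$ from
it. Hence
\[
  h(y_k)\ge h(y_j)\qquad\text{and}\qquad\|y_k-y_j\|_\infty\ge r_j .
\]
The cube with center $y_j$ and side $r_j$ consists of $2s$ congruent pyramids
with apex $y_j$, one for each facet. The upper one,
\[
  P_j=\bigl\{x\in\RR^s:\ \|x-y_j\|_\infty=h(x-y_j)<r_j/2\bigr\},
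\]
has volume $r_j^s/(2s)$ and lies in $[-\frac12,\frac32]^s$. These pyramids are
disjoint, since a point $x\in P_j\cap P_k$ with $j<k$ would give
\begin{equation}\label{eq:disjoint}
  r_j\le\|y_k-y_j\|_\infty\le h(x-y_j)+h(x-y_k)\le2h(x-y_j)<r_j .
\end{equation}
Comparing volumes, $\sum_jr_j^s\le2s\cdot2^s\le4^s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mse}}

\begin{proof}
\textbf{Step 1: Transport cost.}
By~\eqref{eq:scale}, column $j$ of the sweep plan $\Pi$ uses only particles
within distance $Dr_j$ of the particle corresponding to $y_j$.
By~\eqref{eq:axis}, its variance is at most $D^2r_j^2$. Since $s\ge2$, Jensen's
inequality and Lemma~\ref{lem:pack} give
\begin{equation}\label{eq:cost}
  A(\Pi^\star)\le A(\Pi)\le\frac{D^2}m\sum_jr_j^2
  \le D^2\Bigl(\frac1m\sum_jr_j^s\Bigr)^{2/s}\le16D^2m^{-2/s}.
\end{equation}

\textbf{Step 2: Variance and bias of one particle.}
From now on $p^{(j)}$, $Y_j$ and $\sigma_j$ refer to $\Pi^\star$. Fix $j$ and
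drop the superscripts. By~\eqref{eq:moments} and $\sum_ip_i(X_i-Y_j)=0$,
\[
  \EE\|Z_j-Y_j\|^2
  =\sum_{i,k}\EE[V_iV_k]\,\langle X_i-Y_j,X_k-Y_j\rangle
  =\frac{\sigma_j^2}{\tau+1}.
\]
Hence
$\Var\varphi(Z_j)\le\EE[(\varphi(Z_j)-\varphi(Y_j))^2]\le L^2\sigma_j^2/(\tau+1)$.
Because $\EE V_i=p_i$, the bias $b_j:=\EE\varphi(Z_j)-\sum_ip_i\varphi(X_i)$
equals $\EE\sum_iV_i\{\varphi(Z_j)-\varphi(X_i)\}$. Jensen's inequality, followed
by~\eqref{eq:axis} with $v=V$ and $y=Y_j$, gives
\[
  b_j^2\le L^2\,\EE\sum_iV_i\|X_i-Z_j\|^2
  =L^2\bigl(\sigma_j^2-\EE\|Z_j-Y_j\|^2\bigr)
  =\frac{\tau}{\tau+1}\,L^2\sigma_j^2 .
\]

\textbf{Step 3: Summation.}
The $Z_j$ are independent and $m^{-1}\sum_jp_i^{(j)}=W_i$, so the MSE equals
\[
  \Bigl(\frac1m\sum_jb_j\Bigr)^2+\frac1{m^2}\sum_j\Var\varphi(Z_j)
  \le L^2A(\Pi^\star)\left[\frac{\tau}{\tau+1}+\frac1{(\tau+1)m}\right],
\]
where we used Step~2 and $(m^{-1}\sum_jb_j)^2\le m^{-1}\sum_jb_j^2$.
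Inserting~\eqref{eq:cost} proves~\eqref{eq:mse}.
\end{proof}

\end{document}
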